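\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Corollary]{corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\SNR}{\mathrm{SNR}}

\title{Moving One Sample: A Short Proof of the\\ Split-Ratio Theorem for Ensemble Bootstrapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double estimator of a maximal mean spends half of its samples on selecting a variable and half on evaluating it. Peer, Tessler, Merlis and Meir proved that for two Gaussians this split is never optimal: selection should receive less than half of the samples, and only one sample when the signal-to-noise ratio is very small or very large. Their proof handles these three claims with three separate estimates. We read all three off one inequality, which says that an optimal split cannot be improved by moving a single sample. The proof is self-contained and extends the theorem from even sample sizes $N>10$ to all $N\ge5$. The theorem fails for $N=4$.
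\end{abstract}

\section{Introduction}

Q-learning \citep{watkins} repeatedly estimates the largest of several expected values from noisy data. Taking the largest empirical mean produces an upward bias \citep{smith}. Double Q-learning \citep{hasselt10} avoids this by letting one estimator select an action and another evaluate it. Ensemble Bootstrapped Q-Learning \citep{peer} keeps $K$ estimators, of which one selects and $K-1$ evaluate.

The case for this uneven division rests on the main theoretical result of \citet[Proposition~2]{peer}, which we call the \emph{split-ratio theorem}. It concerns two Gaussian variables and the number of selection samples that minimizes the mean squared error (MSE). This number is \textit{(i)} one at high signal-to-noise ratio (SNR), \textit{(ii)} one at low SNR, and \textit{(iii)} always less than half of the total.

In this work, we give a simpler proof. We write the cost of a wrong selection as a function of the \emph{variance} of the means used to select. In this variable its slope is just $t^3\varphi(t)$, where $\varphi$ is the standard normal density and $t$ is the standardized gap. Comparing an optimal split with its neighbor then gives one inequality, and the three claims become three visible properties of $t^3\varphi(t)$: it vanishes at infinity, it vanishes at zero, and it stays below $1/2$.

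\medskip
\noindent\textbf{This note contributes the following:}
\begin{itemize}
\item A proof of the whole split-ratio theorem from a single inequality between integer splits, with no threshold to solve for or round.
\item The theorem for every $N\ge5$, even or odd, and a counterexample for $N=4$.
\item As a by-product, the fact that in this model $K=3$ is the only ensemble size that beats the double estimator at every SNR.
\end{itemize}

\section{Preliminaries}

\subsection{The Two-Gaussian Model}
Let $X_1\sim\mathcal N(\mu_1,\sigma^2)$ and $X_2\sim\mathcal N(\mu_2,\sigma^2)$, where $\sigma>0$ and $\Delta=\mu_1-\mu_2\ge0$. We observe $N$ samples of each variable, all mutually independent, and wish to estimate the maximal mean $\mu_1$ without knowing which variable attains it. Put $\SNR=\Delta\sqrt N/\sigma$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

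\subsection{Double and Ensemble Estimators}
Fix $n\in\{1,\dots,N-1\}$. Let $\hat\mu^{(1)}_a$ be the average of the first $n$ samples of $X_a$, and let $\hat\mu^{(2)}_a$ be the average of the other $N-n$. The \emph{weighted double estimator} (W-DE) \textbf{selects} the index $\hat a$ that maximizes $\hat\mu^{(1)}_a$ and \textbf{evaluates} it by $\hat\mu^{(2)}_{\hat a}$. Its error is
\[
\MSE(n)=\E\Big[\big(\hat\mu^{(2)}_{\hat a}-\mu_1\big)^2\Big].
\]
The \emph{double estimator} (DE) is the case $n=N/2$. The \emph{ensemble estimator} cuts the samples into $K$ equal blocks, selects with one block, and evaluates with the average of the other block means. Since the blocks have equal size, it is the case $n=N/K$; \citet{peer} call this the proxy identity.

\section{Related Work}

\textbf{Estimating a maximal mean.} The two-Gaussian problem goes back at least to \citet{blumenthal}. The DE is due to \citet{hasselt10}. Selecting with one block and evaluating with the rest appears, averaged over blocks, as low-variance cross-validation in \citet{hasselt13}. \citet{waltz} and \citet{berman} compare several estimators by their MSE. The latter also separate the total error into evaluation error and regret, as we do below.

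\medskip
\noindent\textbf{The split-ratio theorem.} The only earlier proof we know is that of \citet{peer}. It assembles the MSE from the bias and the variance, extends it to real $n$, and bounds its derivative from below in three ways. For low SNR, it drops an exponential factor and solves a quadratic in $\sqrt n$. For high SNR, it uses $x^{3/2}e^{-x}<e^{-x/2}$ and solves for a second threshold. For the last claim, it maximizes $x^{3/2}e^{-x}$, solves for a third threshold, and rounds it up.

Two of our ingredients come from that proof, and we derive both again. One is the formula for the MSE. The other is the maximization just mentioned, since $t^3\varphi(t)=\frac{2}{\sqrt\pi}x^{3/2}e^{-x}$ at $x=t^2/2$. Our contribution is to replace the three threshold arguments by one comparison, made in the variance variable.

\medskip
\noindent\textbf{Treatment choice.} Our selection cost is the mean square regret studied by \citet{kitagawa}. Weighing the marginal cost of a sample against its benefit is a standard device. \citet{kawato} use it to show that a two-arm test-and-roll experiment should enroll at most a third of the population. Their loss is welfare regret rather than estimation error.

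\section{Locating the Optimal Split}

Both phases of the W-DE work with noisy averages. These have variance $\sigma^2/n$ in selection and $\sigma^2/(N-n)$ in evaluation. The following lemma says what each variance costs.

\begin{restatable}{lemma}{lemCost}\label{lem:cost}
For $v>0$ and $t\ge0$, let $R(v)=\Delta^2\,\Phi\big(-\Delta/\sqrt{2v}\big)$ and $h(t)=t^3\varphi(t)$. Then
\[
\MSE(n)=\frac{\sigma^2}{N-n}+R\Big(\frac{\sigma^2}{n}\Big),
\qquad
R'(v)=h\Big(\frac{\Delta}{\sqrt{2v}}\Big),
\qquad
h(t)<\frac12 .
\]
\end{restatable}

Appendix~\ref{app:lemma} contains the proof. In words, a unit of variance costs one unit of MSE in evaluation, and less than half a unit in selection. Near the even split, moving a sample changes the two variances by almost equal amounts, so evaluation should get the sample. This is the mechanism behind the theorem, which \citet{peer} state for even $N>10$.

\begin{restatable}[The Split-Ratio Theorem]{proposition}{propSplit}\label{prop:split}
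Fix an integer $N\ge5$, and let $N_1^*$ be any minimizer of $\MSE(n)$ over $n\in\{1,\dots,N-1\}$. Then
\begin{enumerate}
\item[(1)] $N_1^*=1$ whenever $\SNR$ is sufficiently large;
\item[(2)] $N_1^*=1$ whenever $\SNR$ is sufficiently small;
\item[(3)] $N_1^*<N/2$ for all $\sigma>0$ and $\Delta\ge0$.
\end{enumerate}
\end{restatable}

We prove this in Appendix~\ref{app:prop} by moving one sample from selection to evaluation.

\subsection{Choosing the Ensemble Size}

\citet{peer} infer from claim (3) that, for large $N$, some ensemble with $K>2$ beats the DE. Ensembles realize only the splits $N/K$, none of which lies strictly between $N/3$ and $N/2$, so this step needs more than the location of the optimum. The slope bound of Lemma~\ref{lem:cost} supplies it.

\begin{restatable}{corollary}{corThree}\label{cor:three}
Let $N$ be even and divisible by $K$. If $K=3$, then $\MSE(N/K)<\MSE(N/2)$ for all $\sigma>0$ and $\Delta\ge0$. If $K\ge4$ and $\SNR=4$, then $\MSE(N/K)>\MSE(N/2)$.
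\end{restatable}

See Appendix~\ref{app:cor} for the proof; the first assertion can also be obtained by integrating the third derivative bound of \citet{peer}. Taking $N=K=4$ in the second assertion gives $\MSE(1)>\MSE(2)$. Hence claim (3) is false for $N=4$.

\section{Summary and Future Work}

The split-ratio theorem holds because variance is cheaper in selection than in evaluation. The relative price is $t^3\varphi(t)$, which is always below one half and vanishes at both extremes of the SNR.

With $m>2$ Gaussian variables of equal variance, the MSE is still the evaluation variance plus a function of the selection variance. Finding the largest possible slope of that function would bound the optimal split by the same one-sample comparison. We leave this question open.

\appendix

\section{Proof of Lemma~\ref{lem:cost}}\label{app:lemma}
\lemCost*
\begin{proof}
The evaluation samples are independent of $\hat a$. Given $\hat a$, the estimate $\hat\mu^{(2)}_{\hat a}$ therefore has mean $\mu_{\hat a}$ and variance $\sigma^2/(N-n)$, so
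\[
\MSE(n)=\frac{\sigma^2}{N-n}+\Delta^2\,P(\hat a=2).
\]
The last term equals $R(\sigma^2/n)$, because $\hat\mu^{(1)}_1-\hat\mu^{(1)}_2\sim\mathcal N(\Delta,2\sigma^2/n)$.

For $t=\Delta/\sqrt{2v}$ we have $dt/dv=-t/(2v)$, and hence $R'(v)=\frac{\Delta^2}{2v}\,t\varphi(t)=h(t)$. Finally, $h'(t)=t^2(3-t^2)\varphi(t)$, so $h$ peaks at $\sqrt3$, where $h^2=27/(2\pi e^3)<27/120<1/4$.
\end{proof}

\section{Proof of Proposition~\ref{prop:split}}\label{app:prop}
\propSplit*
\begin{proof}
Suppose that $n\ge2$ is a minimizer. By Lemma~\ref{lem:cost} and the mean value theorem, the inequality $\MSE(n)\le\MSE(n-1)$ reads
\[
\frac{\sigma^2}{(N-n)(N-n+1)}
\le R\Big(\frac{\sigma^2}{n-1}\Big)-R\Big(\frac{\sigma^2}{n}\Big)
=\frac{\sigma^2}{n(n-1)}\,h\Big(\frac{\Delta}{\sqrt{2v}}\Big)
\]
for some $v\in[\sigma^2/N,\sigma^2]$. That is,
\begin{equation}\label{eq:key}
\frac{n(n-1)}{(N-n)(N-n+1)}\le h(t)
\qquad\text{for some } t\in\Big[\frac{\SNR}{\sqrt{2N}},\ \frac{\SNR}{\sqrt2}\Big].
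\end{equation}

\noindent\textbf{Parts (1) and (2).} The left side of \eqref{eq:key} exceeds $1/N^2$, while $h(t)\to0$ both as $t\to\infty$ and as $t\to0$. So once $\SNR$ is large enough or small enough, no $n\ge2$ is a minimizer.

\medskip
\noindent\textbf{Part (3).} A minimizer $n\ge N/2$ would satisfy $n\ge3$ and $N-n\le n$. The left side of \eqref{eq:key} would then be at least $\frac{n-1}{n+1}\ge\frac12$, contradicting $h(t)<\frac12$.
\end{proof}

\noindent\textbf{Remark.} The proof of \citet{peer} also yields $N_1^*\le\lceil cN\rceil$, where $c=\sqrt d/(1+\sqrt d)\approx0.405$ and $d=h(\sqrt3)$. This too is contained in \eqref{eq:key}: its left side exceeds $\big(\frac{n-1}{N-n+1}\big)^2$ and its right side is at most $d$, so $n-1<cN$.

\section{Proof of Corollary~\ref{cor:three}}\label{app:cor}
\corThree*
\begin{proof}
Put $u=\sigma^2/N$. By Lemma~\ref{lem:cost}, $\MSE(N/K)=\frac{K}{K-1}u+R(Ku)$. Since $R'<1/2$,
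\[
\MSE(N/2)-\MSE(N/3)=\frac u2-\big(R(3u)-R(2u)\big)>0 .
\]
Now let $\SNR=4$, so that $\Delta^2=16u$ and
\[
\frac{\MSE(N/K)}{u}=\frac{K}{K-1}+16\,\Phi\big(-\sqrt{8/K}\big).
\]
We use the standard values $\Phi(-2)<0.025$, $\Phi(-\sqrt2)>0.07$ and $\Phi(-1.3)>0.09$. For $K=2$, the right side is less than $2+16\cdot0.025=2.4$. For $K=4$, it exceeds $4/3+16\cdot0.07>2.4$. For $K\ge5$, we have $\sqrt{8/K}<1.3$, so it exceeds $1+16\cdot0.09>2.4$.
\end{proof}

\end{document}
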